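# A Nearly Tight SETH Lower Bound for Combining Algorithms Two at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrik showed how to divide computation time optimally among $n$ solvers when each problem instance is solved by exactly one of them. For fixed $n$, his dynamic program takes time $O(t_s^n)$, where $t_s$ is the number of time steps. We prove that this exponent is almost optimal when two distinct solvers run in each step at equal speed. Under the Strong Exponential Time Hypothesis (SETH), time $O(t_s^{n-3-\epsilon})$ is impossible for every fixed $n\ge5$ and $\epsilon>0$. With $k\ge 2$ solvers per step and $n\ge k+3$, the exponent is at least $n-k-1$. The problem is also W[2]-hard in the parameter $n$. In scheduling terms, the bounds hold for the weighted completion time of $n$ disjoint chains of unit jobs on $k$ machines.

## 1 Introduction

Different solvers for one problem often succeed on different instances. When the right solver cannot be recognized in advance, it is natural to interleave them and to tune the schedule on a training set. The usefulness of this method depends on how the cost of tuning grows with the number of solvers.

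Petrik [1] formulated the tuning problem as a Markov Decision Process, whose state records the work given to each of the $n$ algorithms. His Theorem 4 treats schedules that run $k$ algorithms concurrently. Its proof counts $\binom nk$ actions, one for each set of $k$ algorithms that share a step equally, and gives the running time

$$O\left(\binom nk\binom{kt_s-1}{n-1}\,t_s\right).$$

This is $O(t_s^n)$ for fixed $n$ and $k$. We ask whether the exponent has to grow with $n$.

There is a reason to expect that it does not. Each instance is solved by only one algorithm, so every algorithm can be viewed as a chain of weighted unit jobs. For $k=1$ and a horizon long enough to finish all chains, a classical ratio rule finds the optimum in nearly linear time, whatever the value of $n$ [2,3]. We show that, assuming SETH, this shortcut disappears at $k=2$. No algorithm can then lower Petrik's exponent by more than three.

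Earlier results do not determine this exponent. The hardness results for algorithm portfolios in [4,5,6] allow an instance to be solved by several algorithms. The closest work is that of Du, Leung and Young [7] and of Timkovsky [8], which shows that $P2\,|\,\mathrm{chains},p_j=1\,|\sum w_jC_j$ is strongly NP-hard. This still permits a running time such as $2^n t_s^{O(1)}$. The W[2]-hardness results for makespan in [9,10], surveyed in [11], use precedence constraints between different chains. The tight bounds of Bringmann, Dürr and Węgrzycki [12] have exponents that grow with the number of machines. To our knowledge, even W[1]-hardness was not known for disjoint chains of unit jobs on two machines.

Our approach is to make the waiting algorithms act as a memory. One algorithm serves as a clock and fixes when certain long computations take place. The weights make the work between these computations prefer either its earliest or its latest possible time. This forces the progress of one waiting algorithm to be copied to another. Thus $d+3$ algorithms can carry $d$ numbers through a long sequence of tests.

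Some ingredients are borrowed. A long chain that cuts the time line into slots appears, for example, in [10], and residues of job lengths are a standard tool in partition reductions. The step from satisfiability to Hitting Set follows Pătraşcu and Williams [13].

Section 2 defines the model and states the main theorem. Section 3 constructs the chains, and Section 4 assigns their weights. Section 5 derives the lower bounds for exact and approximate scheduling.

## 2 General Framework

There are $n$ deterministic algorithms $a_1,\dots,a_n$ and a known distribution of instances. Switching between algorithms is free. The assumptions are:

- **B1** Every instance is solved by exactly one algorithm, after a positive integer number of units of work.
- **B2** Step $t$ occupies the time interval $[t-1,t]$. In each of the steps $1,\dots,t_s$, at most $k$ distinct algorithms run, and each receives one unit of work. An instance solved in step $t$ is charged $t$.
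- **B3** An instance that is unsolved after step $t_s$ is charged at least $t_s+1$.

B1 is assumption A6 of [1], with work measured in units of $\Delta t/k$. B2 covers the actions counted in Theorem 4 of [1]. It also describes $k$ processors running sequential solvers. The low-cost schedules that we construct run exactly $k$ algorithms in every step, so our results hold with either "at most" or "exactly" in B2. In [1], an instance is charged the beginning of its step, which subtracts a constant from the objective.

B3 leaves the rule after the horizon open. It includes the static phase of [1], as well as continuing under B2. Our results hold for every such rule.

Let $L_i$ be the largest amount of work that $a_i$ needs on an instance it solves. We identify $a_i$ with a *chain* of $L_i$ *units*. The weight $w(e)$ of its $x$-th unit $e$ is proportional to the probability that the instance is solved by $a_i$ after exactly $x$ units. Any choice of positive weights defines such a distribution.

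Let $C(e)$ be the step in which $e$ is executed, or its charge under B3. Up to normalization, the expected solution time is the *cost*

$$\sum_e w(e)C(e).$$

The *scheduling problem* asks whether some schedule has cost at most a given number $\Theta$. We call the input *tight* if $\sum_i L_i=kt_s$.

We use the usual hypotheses [14]. ETH states that 3-SAT with $\nu$ variables has no $2^{o(\nu)}$ algorithm. SETH states that there is no $\epsilon>0$ such that SAT can be solved in time $O(2^{(1-\epsilon)\nu})$ for every fixed clause width.

**Theorem 1.** *Fix $k\ge2$. The following hold even for tight inputs with positive integer weights bounded by a fixed polynomial in $t_s$.*

*(a) Under SETH, for every fixed $n\ge k+3$ and $\epsilon>0$, the scheduling problem cannot be solved in time $O(t_s^{\,n-k-1-\epsilon})$.*

*(b) The scheduling problem is W[2]-hard in the parameter $n$. Under ETH, it cannot be solved in time $f(n)\,t_s^{o(n)}$ for any computable $f$.*

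The proof is a reduction from Hitting Set. Its input consists of sets $S_1,\dots,S_p\subseteq\{0,\dots,m-1\}$, where $p\ge1$, and an integer $d\ge2$. A *solution* is a list $h_1,\dots,h_d$ of elements, with repetitions allowed, that meets every $S_r$.

## 3 Rigid Schedules

We first show that weights can forbid idle time and interruptions. We then build chains whose schedules, under these restrictions, all have nearly the same timing.

### 3.1 Block Model

Suppose the chains of a tight input are cut into *blocks* of consecutive units. A schedule is *proper* if it executes all units by step $t_s$ and executes each block in consecutive steps. On proper schedules we may use weights of either sign.

**Lemma 1.** *Let $g(e)$ be integers with $|g(e)|\le V$, and let $\Theta_0$ be an integer. One can compute positive integers $w(e)$ and $\Theta$, bounded by a polynomial in $k$, $t_s$, $V$ and $|\Theta_0|$, with the following property. A proper schedule with $\sum_e g(e)C(e)\le\Theta_0$ has cost at most $\Theta$. Every other schedule has cost at least $\Theta+1$.*

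*Proof.* Put $N=kt_s$ and $Z=kt_s(t_s+1)/2$. Let $J$ be $N$ minus the number of blocks. Define

$$\eta(e)=\mathbf 1[e\text{ is last in its block}]-\mathbf 1[e\text{ is first in its block}],$$

$$N_1=|\Theta_0|+VNt_s+1,\qquad N_2=(N_1+V)N(t_s+1)+N_1N+|\Theta_0|+1,$$

$$w(e)=N_2+N_1\eta(e)+g(e),\qquad \Theta=N_2Z+N_1J+\Theta_0.$$

The weights are positive. Suppose some unit is not executed by step $t_s$. Replacing every $C(e)$ by $\min\{C(e),t_s+1\}$ does not increase the cost. The new values sum to at least $Z+1$, because each step holds at most $k$ units. Hence the cost is at least

$$N_2(Z+1)-(N_1+V)N(t_s+1)\ge\Theta+1.$$

Otherwise $\sum_e C(e)=Z$ and $|\sum_e g(e)C(e)|\le VNt_s$. Moreover, $\sum_e\eta(e)C(e)\ge J$, with equality exactly when no block is interrupted. By the choice of $N_1$, an interruption makes the cost at least $\Theta+1$. A proper schedule has the integer cost $\Theta-\Theta_0+\sum_e g(e)C(e)$. □

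### 3.2 Chains

Until Section 5 we take $k=2$. Given a Hitting Set input, define

$$U=(p+2)d+1,\qquad M=2U+1,\qquad \mu=M^2,\qquad \Delta=M^7,\qquad \ell=4m\Delta,\qquad D=\Delta\ell .$$

Note that $M\ge15$. For $1\le u\le U$, let $D_u=D+3u\Delta$. Lay out intervals $[s_u,f_u]$ on a reference line $[0,\Lambda]$ by

$$s_1=d\ell,\qquad f_u=s_u+D_u,\qquad s_{u+1}=f_u+\ell,\qquad \Lambda=f_U+d\ell .$$

The horizon is

$$t_s=\Lambda+\frac{M^2+1}{2}\le MD=4mM^{15}. \tag{1}$$

The inequality follows from $D_u\le2D$ and $(U-1+2d)\ell+\mu\le D$.

The indices $b_r=(r+1)d+1$, for $0\le r\le p$, are the *checkpoints*. Put

$$(lo_u,hi_u)=\begin{cases}(0,0)&\text{if }u=b_0,\\ (\Delta,\Delta)&\text{if }u\in\{b_1,\dots,b_p\},\\ (0,2\Delta)&\text{otherwise.}\end{cases}$$

There are $d+3$ chains, of three kinds.

**Carriers.** There are $d+1$ carriers, made of *long blocks* and *zones*. Long block $u$, for $1\le u\le U$, has length $D_u$. Zone $v$, for $1-d\le v\le U-1$, has length $\ell$. Each carrier contains the long blocks and zones whose indices lie in one residue class modulo $d+1$. Their order is

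$$\dots,\ \text{long block }v,\ \text{zone }v,\ \text{long block }v+d+1,\ \text{zone }v+d+1,\ \dots$$

Items whose indices are out of range are omitted.

For $0\le r\le p$, the zones $rd+1,\dots,(r+1)d$ form *round* $r$. These are the *inner* zones, and the others are *outer* zones. Every zone is cut into blocks at the offsets $4\Delta h$, for $0\le h\le m$. A zone of round $r\ge1$ is also cut at the offsets $4\Delta h+\Delta$ for $h\in S_r$. Thus every block in a zone has length between $\Delta$ and $4\Delta$.

**Reserve.** This chain has length $R=d\ell+\mu$ and is cut into blocks of length $M$.

**Clock.** Mark the following $M$ intervals on the reference line:

$$G_0=[0,\ s_1+lo_1],\qquad G_U=[f_U+hi_U,\ \Lambda],$$

$$G_u=[f_u+hi_u,\ s_{u+1}+lo_{u+1}]\quad(1\le u<U),$$

$$H_u=[s_u+hi_u,\ f_u+lo_u]\quad(1\le u\le U).$$

They occur in the order $G_0,H_1,G_1,\dots,H_U,G_U$. Cut the rest of the line into intervals of length $\Delta$. The clock has one block for each interval of this partition, in the same order. Each $G$-block is one unit longer than its interval, and each $H$-block is one unit shorter. The other blocks have length $\Delta$.

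The clock has length $\Lambda+1$, and the other chains have total length $\Lambda+\mu$. The sum is $2t_s$, so the input is tight.

### 3.3 Properties

Let $o_u=s_u+D/2$. For a given schedule, let $y_v(t)$ be the number of units of zone $v$ executed by time $t$. Let $z(t)$ be the same number for the reserve.

**Lemma 2.** *In every proper schedule, the clock is idle in at most $\mu$ steps, and long block $u$ starts at a time in $[s_u+lo_u,\ s_u+hi_u+\mu]$. Moreover,*

$$lo_u\ \le\ \sum_{v=u-d}^{u-1}y_v(o_u)+z(o_u)-d\ell\ \le\ hi_u+2\mu. \tag{2}$$

*Proof.* The clock is idle in exactly $t_s-\Lambda-1=(M^2-1)/2$ steps. The changes of $+1$ and $-1$ to its block lengths alternate. Therefore an endpoint of a clock block with reference position $x$ is reached at a time in $[x,x+\mu]$.

Exactly two blocks run in every step. Since the blocks occupy intervals, they can be assigned to two processors, each with load $t_s$. Modulo $M$, the $U+1$ $G$-blocks have length $1$, the $U$ $H$-blocks have length $-1$, and all other blocks have length $0$. Also $t_s\equiv U+1\pmod M$.

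On either processor, the number of $G$-blocks minus the number of $H$-blocks lies in $[-U,U+1]$. Only the two ends of this range are congruent to $U+1$. Hence one processor has all the $G$-blocks, and the other has all the $H$-blocks.

A time interval in which no $H$-block runs has length at most $d\ell+3\Delta<D$. So each long block $u$ shares a step with some block $H_{u'}$. It is therefore on the processor of the $G$-blocks, between $G_{u'-1}$ and $G_{u'}$. This gap is contained in

$$[s_{u'}+lo_{u'},\ f_{u'}+hi_{u'}+\mu],$$

whose length is less than $D_{u'}+3\Delta\le2D$. The gap can hold only one long block, and only one with $u\le u'$. Thus $u\mapsto u'$ is a permutation with $u'\ge u$, which must be the identity. This proves the bounds on the starting time $\sigma_u$ of long block $u$.

At time $o_u$, long block $u$ is running. The earlier long blocks are finished, and so are the $u-1$ zones with indices below $u-d$. Later long blocks, and zones with indices at least $u$, have not started. The work done outside the clock is therefore

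$$(s_u-d\ell)+(o_u-\sigma_u)+\sum_{v=u-d}^{u-1}y_v(o_u)+z(o_u).$$

It also equals $o_u$ plus the number of idle steps of the clock so far. This gives (2). □

Next we turn a solution of Hitting Set into a proper schedule.

**Lemma 3.** *If the Hitting Set input has a solution, there is a proper schedule with these properties:*

*(i) The $x$-th unit of an inner zone $v$ is executed in a step that lies in $[f_v+x,\ f_v+x+3\Delta]$ or in $[f_{v+d}+x,\ f_{v+d}+x+3\Delta]$.*

*(ii) For all but at most $\mu$ values of $x$, the $x$-th unit of the reserve is executed in step $x$ or in step $t_s-R+x$.*

*Proof.* Let $h_1,\dots,h_d$ be a solution. For each zone $v\equiv i\pmod d$, put $y_v=4\Delta h_i$. In every round $r\ge1$, choose one zone whose element $h_i$ belongs to $S_r$, and increase its $y_v$ by $\Delta$. Each $y_v$ is a block boundary. Call the first $y_v$ units of zone $v$ its *head* and the remaining units its *tail*. Put $z=d\ell-4\Delta\sum_i h_i$.

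We first arrange the carriers and $d\ell$ reserve units on the reference line, as $M$ consecutive segments:

- $W_1$ consists of $z$ reserve units, followed by the heads of zones $1-d,\dots,0$.
- $W_{2u}$ is long block $u$, for $1\le u\le U$.
- $W_{2u+1}$ is the head of zone $u$, followed by the tail of zone $u-d$, for $1\le u<U$.
- $W_M$ consists of the tails of zones $U-d,\dots,U-1$, followed by $d\ell-z$ reserve units.

This arrangement respects the chains and splits no block. Long block $u$ starts at $s_u+\delta_u$, where

$$\delta_u=\sum_{v=u-d}^{u-1}y_v+z-d\ell .$$

So $\delta_u/\Delta$ counts the chosen zones among $u-d,\dots,u-1$. The count is at most two. It is zero for $u=b_0$ and one at the other checkpoints. Hence $lo_u\le\delta_u\le hi_u$.

It follows that each segment $W_j$ covers a union of clock intervals, and that the only marked interval among them is the $j$-th one. Let $K_j$ be the corresponding part of the clock. Its length is $|W_j|+1$ for odd $j$ and $|W_j|-1$ for even $j$.

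We now use two processors. Let $F_1,\dots,F_M$ stand for the remaining $M$ reserve blocks. All reserve blocks have the same length, and we always execute the next unused one. The processors run the following lists without a pause:

$$K_1,\ (W_2F_2),\ K_3,\ (W_4F_4),\ \dots,\ K_M,$$

$$(W_1F_1),\ K_2,\ (W_3F_3),\ K_4,\ \dots,\ (W_MF_M).$$

Write their finishing times after $j$ list entries as $|W_1|+\dots+|W_j|$ plus delays $\lambda_j$ and $\lambda'_j$, respectively. Then

$$\lambda_{2i}=i(M+1),\qquad \lambda'_{2i}=i(M-1),\qquad \lambda_{2i+1}=\lambda_{2i}+1,\qquad \lambda'_{2i+1}=\lambda'_{2i}+M.$$

All delays lie in $[0,\mu]$. Since $\lambda_M=\lambda'_M=(M^2+1)/2$, both processors finish at $t_s$.

Block $F_j$ ends $M-j$ steps after $K_j$ for odd $j$, and $j$ steps after it for even $j$. Both differences lie in $[0,M]$. Now $K_{j+1}$ starts when $F_j$ ends, so it starts no earlier than the end of $K_j$. Likewise, $W_{j+1}$ starts when $K_j$ ends, which is no earlier than the end of $W_j$.

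For the reserve, observe that $F_j$ ends at most $M$ steps after the start of $W_{j+1}$. Every segment other than $W_1$ begins with at least $M$ carrier units. Thus no two reserve blocks overlap, and the schedule is proper.

On the reference line, the $x$-th unit of an inner zone $v$ ends at $f_v+\delta_v+x$ if it is in the head. It ends at $f_{v+d}+\delta_{v+d+1}+x$ if it is in the tail. Adding a delay of at most $\mu\le\Delta$ gives (i). The reserve units in $W_1$ open the schedule, and those in $W_MF_M$ close it. This gives (ii). □

## 4 Weights

Inequality (2) controls only a sum of offsets. A schedule could still advance one waiting carrier at the expense of another. The weights in this section make that too costly.

### 4.1 Penalties

Assign to every unit $e$ a *range* $[e^-,e^+]$ as follows.

| $e$ is the $x$-th unit of | $e^-$ | $e^+$ |
|---|---|---|
| the clock | $x$ | $x+\mu$ |
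| the reserve | $x$ | $t_s-R+x$ |
| long block $u$ | $s_u+x$ | $s_u+x+3\Delta$ |
| an inner zone $v$ | $f_v+x$ | $f_{v+d}+x+3\Delta$ |
| an outer zone $v\le0$ | $0$ | $f_{v+d}+x+3\Delta$ |
| an outer zone $v\ge b_p$ | $f_v+x$ | $t_s$ |

Every proper schedule satisfies $C(e)\in[e^-,e^+]$. For the reserve this follows from its length, and for the clock and the long blocks from Lemma 2. For zone $v$, apply Lemma 2 to long blocks $v$ and $v+d+1$, where they exist.

Define the convex function

$$\beta(t)=\sum_{r=0}^{p}|t-c_r|,\qquad\text{where } c_r=o_{b_r}.$$

We call the points $c_r$ the *corners*. Let $\chi_e$ be the affine function that agrees with $\beta$ at $e^-$ and $e^+$. The *penalty* of unit $e$ at time $t$, and the total penalty of a proper schedule, are

$$\pi_e(t)=\chi_e(t)-\beta(t),\qquad \Pi=\sum_e\pi_e(C(e)).$$

Subtracting each $|t-c_r|$ from its own chord gives, for $t\in[e^-,e^+]$,

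$$\pi_e(t)=\sum_{r:\ e^-<c_r<e^+}\frac{2\,(\min\{t,c_r\}-e^-)\,(e^+-\max\{t,c_r\})}{e^+-e^-}. \tag{3}$$

Thus the penalty is nonnegative on the range and vanishes at both ends. It vanishes throughout the range if no corner lies inside. Its Lipschitz constant is at most $2(p+1)\le M/2$.

Although each penalty is nonlinear, their sum is a weighted completion time up to a constant. The reason is that every proper schedule executes two units per step, so

$$\sum_e\beta(C(e))=2\sum_{t=1}^{t_s}\beta(t).$$

To obtain integer weights, let $\Omega=2t_s^2$ and define

$$g(e)=\left\lceil\Omega\,\frac{\beta(e^+)-\beta(e^-)}{e^+-e^-}\right\rceil,\qquad \Gamma=\sum_e\bigl(g(e)e^- -\Omega\beta(e^-)\bigr)+2\Omega\sum_{t=1}^{t_s}\beta(t).$$

The number $\Omega\beta(e^-)+g(e)(C(e)-e^-)$ exceeds $\Omega\chi_e(C(e))$ by an amount in $[0,t_s]$. Summing over the $2t_s$ units shows that every proper schedule satisfies

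$$\Omega\,\Pi\ \le\ \sum_e g(e)C(e)-\Gamma\ \le\ \Omega(\Pi+1). \tag{4}$$

### 4.2 Properties

Put $\Theta_0=\Gamma+\Omega(M^4D+1)$.

**Theorem 2.** *The Hitting Set input has a solution if and only if some proper schedule satisfies $\sum_e g(e)C(e)\le\Theta_0$.*

We prove the two directions as lemmas.

**Lemma 4.** *The schedule of Lemma 3 has $\Pi\le M^4D$.*

*Proof.* The ranges of units in outer zones lie before $c_0$ or after $c_p$. These units have no penalty.

Among the units of the clock and the long blocks, at most $\mu+3\Delta\le\ell$ have a given corner inside their range. The inner zones contain $(p+1)d\ell$ units. Therefore at most $(p+1)(d+1)\ell\le M\ell$ units outside the reserve have a positive penalty.

Each of these units is executed within $3\Delta$ of an end of its range. For the inner zones this is Lemma 3(i), and the other ranges have length at most $3\Delta$. By the Lipschitz bound, each such penalty is at most $2M\Delta$. Their total is at most $2M^2\Delta\ell=2M^2D$.

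By Lemma 3(ii), at most $\mu$ reserve units have a positive penalty. Each of these penalties is at most $Mt_s/2$, so by (1) their total is at most $M^4D/2$. The two totals add up to at most $M^4D$. □

**Lemma 5.** *If a proper schedule has $\Pi\le2M^4D$, then the Hitting Set input has a solution.*

*Proof.* Call a unit $e$ *misplaced* if the interval $[e^-+D/4,\ e^+-D/4]$ contains both $C(e)$ and a corner. By (3) and (1), a misplaced unit has penalty at least

$$\frac{2(D/4)^2}{t_s}\ge\frac{D}{8M}.$$

All penalties are nonnegative, so at most $16M^5$ units are misplaced. Note that

$$16M^5+2\mu<\Delta. \tag{5}$$

Consider a zone $v$ of round $r$. Its units have $e^-\le s_{v+1}$ and $e^+\ge s_{v+d}+D$. Since $v+1\le b_r\le v+d$, the corner $c_r$ lies in $[o_{v+1},o_{v+d}]$. Hence every unit of this zone that is executed in a step in

$$[o_{v+1}-D/4,\ o_{v+d}+D/4]$$

is misplaced.

A block of the zone has length between $\Delta$ and $4\Delta\le D/4$. If its execution interval met $[o_{v+1},o_{v+d}]$, all its units would be misplaced, contrary to (5). Therefore $y_v(t)$ is constant on $[o_{v+1},o_{v+d}]$, and its value $y_v$ there is a block boundary.

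Reserve units have $e^-\le s_1+\mu$ and $e^+\ge f_U-\mu$. So every reserve unit executed between $o_1$ and $o_U$ is misplaced, and $z(o_U)-z(o_1)\le16M^5$.

For $b_0\le u\le b_p$, define

$$E_u=\sum_{v=u-d}^{u-1}y_v+z(o_1)-d\ell .$$

All zones in this sum are inner, and they satisfy $y_v=y_v(o_u)$. By (2),

$$lo_u-16M^5\le E_u\le hi_u+2\mu. \tag{6}$$

Give an inner zone $v$ the *label* $\lfloor y_v/(4\Delta)\rfloor$. Two block boundaries with different labels differ by at least $3\Delta$, even if they come from different rounds. For $b_0\le u<b_p$, however, (5) and (6) give

$$|y_u-y_{u-d}|=|E_{u+1}-E_u|\le2\Delta+2\mu+16M^5<3\Delta .$$

Thus zones $u$ and $u-d$ have the same label. Every round therefore carries the same list of labels $h_1,\dots,h_d\in\{0,\dots,m\}$.

Finally, let $1\le r\le p$. Since $lo_{b_r}=\Delta$ and $hi_{b_0}=0$, we have

$$\sum_{i=1}^d(y_{rd+i}-y_i)=E_{b_r}-E_{b_0}\ge\Delta-16M^5-2\mu>0 .$$

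In round $0$ we have $y_i=4\Delta h_i$. Hence $y_{rd+i}=4\Delta h_i+\Delta$ for some $i$. This offset is a block boundary in round $r$ only if $h_i\in S_r$.

The labels therefore meet every set. Replacing any label equal to $m$ by $0$ gives a solution. □

*Proof of Theorem 2.* If a solution exists, Lemma 4 and the right side of (4) give a proper schedule with $\sum_e g(e)C(e)\le\Theta_0$. Conversely, by the left side of (4), such a schedule has $\Pi\le M^4D+1\le2M^4D$. Lemma 5 then gives a solution. □

## 5 Lower Bounds

### 5.1 Exact Scheduling

*Proof of Theorem 1.* For general $k$, add $k-2$ chains to the construction. Each is a single block of length $t_s$ with $g=0$. In a proper schedule these chains run in every step, so Theorem 2 remains valid.

Now apply Lemma 1. We obtain a tight input with

$$n=d+k+1,\qquad t_s\le4m\,\bigl(2(p+2)d+3\bigr)^{15}, \tag{7}$$

which has a schedule of cost at most $\Theta$ exactly when Hitting Set has a solution. For fixed $k$, all weights and $\Theta$ are bounded by a polynomial in $t_s$ whose degree is an absolute constant. The construction takes time $m\cdot\mathrm{poly}(d,p,\log m)$.

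Hitting Set is W[2]-hard in the parameter $d$. Under ETH it has no algorithm with running time $f(d)(m+p)^{o(d)}$ for computable $f$. Both facts follow from the corresponding results for Dominating Set [15, Chapters 13 and 14]. Together with (7), they prove (b).

For (a), put $d=n-k-1\ge2$ and use the reduction of [13]. Take a CNF formula with $\nu$ variables and any fixed clause width. Split the variables into $d$ groups of size at most $\lceil\nu/d\rceil$. The universe consists of all pairs of a group and an assignment to it, so $m\le d\,2^{\lceil\nu/d\rceil}$.

Create one set for each group, containing all its assignments. Create one set for each clause, containing all group assignments that satisfy it. Then $d$ elements meet all the sets exactly when the formula is satisfiable.

Here $p$ is polynomial in $\nu$, so (7) gives $t_s\le2^{\nu/d}\,\mathrm{poly}(\nu)$. We may assume $\epsilon\le1$. An algorithm with running time $O(t_s^{d-\epsilon})$ would decide the formula in time $2^{(1-\epsilon/d)\nu}\,\mathrm{poly}(\nu)$, including the reduction. The saving $\epsilon/d$ does not depend on the clause width, which contradicts SETH. □

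The bound does not depend on the discretization of time. Du, Leung and Young [7] proved that, for chains of jobs on identical processors, preemption cannot lower the minimum weighted sum of completion times. Theorem 1 therefore also holds for $k$ processors that may switch between sequential algorithms at arbitrary moments, with each instance charged its exact solution time.

### 5.2 Approximation

Theorem 5 of [1] concerns schedules that run one algorithm at a time. It states an approximation scheme that is polynomial in $1/\epsilon$ for constant $n$. Under ETH, any counterpart for $k\ge2$ needs a polynomial whose degree is not $o(n)$.

**Theorem 3.** *Fix $k\ge2$. Under ETH, no algorithm finds a schedule of cost at most $1+\epsilon$ times the optimum in time $f(n)(t_s/\epsilon)^{o(n)}$, where $f$ is computable and $\epsilon$ is part of the input. This holds for the inputs of Theorem 1.*

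*Proof.* Apply such an algorithm to the input constructed above, with $\epsilon=1/(2\Theta)$. Then $1/\epsilon$ is bounded by a fixed polynomial in $t_s$.

If Hitting Set has a solution, the returned schedule costs less than $\Theta+1$. By Lemma 1, it is proper and satisfies $\sum_e g(e)C(e)\le\Theta_0$. If there is no solution, Theorem 2 shows that no schedule has these two properties. Checking them decides Hitting Set in time $f'(d)(m+p)^{o(d)}$ for a computable $f'$, which contradicts ETH. □

## 6 Conclusion

Assuming SETH, the best exponent for scheduling $n\ge5$ algorithms, two at a time, lies between $n-3$ and $n$. Petrik's dynamic program is thus nearly optimal, although each instance belongs to a single algorithm and switching is free. For tight inputs with one algorithm per step, nearly linear time suffices.

The proof needs the limit of one unit per algorithm per step. It does not apply when a single algorithm may take over the whole capacity.

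Two questions remain open. The first is the exact exponent, and in particular whether the loss of $k+1$ in Theorem 1 is necessary. The second is whether every fixed accuracy can be reached in polynomial time for unbounded $n$. Theorem 3 allows such a scheme if its dependence on $1/\epsilon$ is superpolynomial.
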